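# A Classification of Isotropic Parametric Correlations in Ballistic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify parameter-dependent random scattering matrices whose joint distribution is invariant under constant changes of channel basis and consistent under the closing of a channel. We also assume a coherence condition, which is automatic when the parameters are joined by paths along which the S-matrix is continuous. For $\beta=1,2,4$, every such ensemble is a unique mixture of pure ones. The pure ensembles are labelled by an energy shift, a Gaussian covariance and a Hilbert–Schmidt family of local scatterers. Those without local scatterers are the ensembles of parametric random matrix theory. For pure stationary ensembles with one parameter we find all continuous many-channel limits of the conductance correlator. None decays faster than a Lorentzian squared.

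## I. Introduction

Random matrix theory owes much of its authority to the fact that its ensembles follow from symmetry. If the distribution of the scattering matrix of a ballistic cavity does not depend on the choice of channel basis, it is Dyson's circular ensemble. Weak localization and universal conductance fluctuations then follow without reference to a Hamiltonian [1].

Experiments, however, record the conductance as a function of a magnetic field, a gate voltage or the Fermi energy. Parametric random matrix theory (PRMT) describes such curves by adding a Gaussian perturbation to a random Hamiltonian [2]. Macêdo [3] argued, by analogy with the renormalization group of Brézin and Zinn-Justin [4], that PRMT should be generally valid, and noted that a proof was missing. It was later found that perturbations confined to a few points produce different statistics [5]. One would like to know whether there are any other exceptions.

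The difficulty is most visible in the scattering approach, where symmetry does not fix the joint distribution at two parameter values [6,7]. Letting the S-matrix perform a Brownian motion [8] gives an exponential conductance correlator, whereas semiclassical [9] and Hamiltonian [10] calculations give a Lorentzian squared. Reference [3] recovered the latter from a phenomenological model and left the discrepancy unexplained.

We show that one further principle settles both matters. Blocking one channel of a cavity with $N+1$ channels should give the same cavity with $N$ channels. We combine this *consistency* with *isotropy*, the invariance of the joint distribution under a change of basis that is the same for all parameter values. Isotropy was conjectured by Wigner, and derived from the Hamiltonian model in Ref. [11]. Our main result is a converse. Under a coherence condition, implied by continuity in the parameters, the two principles leave only PRMT, local scatterers, their combinations, and mixtures of these. The result holds for all three symmetry classes, for every number of channels, and jointly at any number of parameter values.

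The closing map and its projective limit were studied by Neretin and Olshanski [12]. The closest classification theorems known to us concern infinite Hermitian matrices and arrays that are invariant under conjugation [13]. We borrow from Olshanski and Vershik the strategy of approximation by orbital measures, and our labels resemble theirs. After a Cayley transform, however, conjugation is only the linear part of isotropy. The rest acts by fractional linear maps, and we replace their Fourier analysis by a Ward identity.

In Section II we define the ensembles and state the classification. In Section III we follow the invariants of the S-matrix as channels are closed. In Section IV we prove the classification and identify the classes. In Section V we obtain the conductance correlator and its power spectrum. Section VI contains our conclusions.

## II. S-matrix Ensembles and Closed Channels

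Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. A channel has complex dimension $d$, with $d=2$ for $\beta=4$ and $d=1$ otherwise. We write ${\rm tr}=d^{-1}{\rm Tr}$, $\|A\|_q=({\rm tr}|A|^q)^{1/q}$, and $\|A\|$ for the operator norm. Constants $K$ may change from line to line.

Let $\mathcal C_N$ be the set of unitary matrices with $N$ channels in total that are symmetric ($\beta=1$), arbitrary ($\beta=2$) or self-dual ($\beta=4$). These are the matrices $e^{ih}$ with $h$ Hermitian over $\mathbb F$. Changes of basis act transitively by

$$S\mapsto U^\# S\,U. \tag{1}$$

Here $U$ is unitary, and $U^\#$ is its transpose, an independent unitary matrix, or its dual, respectively. The stabilizer of $S=1$ acts by conjugation with matrices that are unitary over $\mathbb F$. We call these *rotations*.

The invariant measure on $\mathcal C_N$ is the circular ensemble. Its transmission eigenvalues between $N_1$ and $N_2\ge N_1$ channels have density [1]

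$$\propto\ \prod_{i<j}|T_i-T_j|^\beta\prod_i T_i^{\beta(N_2-N_1+1)/2-1}. \tag{2}$$

Thus $\langle T_{\min}^{-q}\rangle\le\langle\prod T_i^{-q}\rangle$ is finite if $\beta(N_2-N_1+1)>2q$. The right side decreases with $N_2$, because the integral of (2) is log-convex in the exponent.

Closing channels with a mirror gives

$$S=\begin{pmatrix}A&B\\C&D\end{pmatrix}\ \mapsto\ \Upsilon S=A+B(1-D)^{-1}C, \tag{3}$$

where $D$ is the block of the closed channels. This preserves unitarity and the symmetry class, and commutes with (1) on the open channels. The matrix $(1-\Upsilon S)^{-1}$ is a corner of $(1-S)^{-1}$, so channels may be closed in any order.

Let $X$ be a countable set of parameter values. For an uncountable set, definitions are applied to its countable subsets.

**Definition.** A *cavity ensemble* assigns to each $N\ge1$ a random family $S_N=(S_N(x))_{x\in X}\in\mathcal C_N^X$ with two properties.

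* *Isotropy:* its law is invariant under (1), applied simultaneously to all $x$.
* *Consistency:* closing the last channel of $S_{N+1}$ gives the law of $S_N$.

The ensemble is *coherent* if, for all $x,y$,

$$\tau_N(x,y)=N^{-1}{\rm tr}\,S_N(x)^\dagger S_N(y)\to1\quad\text{in probability as }N\to\infty. \tag{4}$$

Coherence says that a widely open cavity hardly feels a fixed perturbation. Each $S_N(x)$ is circular, so (3) is almost surely defined. By Kolmogorov's theorem we may assume that $S_N=\Upsilon S_{N+1}$ for all $N$.

The basic example is the stub model [14]. Fix $V=(V_x)\in\mathcal C_M^X$. Take a circular matrix $W$ with $N+M$ channels, with blocks as in (3), and terminate its last $M$ channels by $V_x$:

$$S_N(x)=A+BV_x\gamma_x,\qquad \gamma_x=(1-DV_x)^{-1}C. \tag{5}$$

This is a cavity ensemble, since closing a channel of $W$ gives a circular matrix again.

It is also a Hamiltonian model. Put $c(H)=(1+iH)(1-iH)^{-1}$, and suppose $W=c(H)$ and $V_x=c(h_x)$. The relation $b=c(H)a$ reads $b-a=iH(a+b)$. Eliminating the amplitudes in the stub gives

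$$S_N(x)=-1+2iP\,(H+0\oplus h_x+iP)^{-1}P, \tag{6}$$

where $P$ projects on the open channels. Up to sign conventions, this is the usual formula for ideal leads, with $H$ drawn from the Lorentzian ensemble [15].

For $V\in\mathcal C_M^X$ and a word $\sigma=(x_1,y_1,\dots,x_k,y_k)$, $k\geq1$, define

$$m_{xy}=1-V_x^\dagger V_y,\qquad p_\sigma(V)={\rm tr}\,(m_{x_1y_1}\cdots m_{x_ky_k}),\qquad \psi_{xy}={\rm tr}\,m_{xy}. \tag{7}$$

The *label* $p(V)=(p_\sigma(V))_\sigma$ is unchanged by (1) and by $V\mapsto V\oplus1$. Let $\mathcal L$ be the closure of the set of all labels in the product topology. Since $\|m_{xy}\|\le2$ and $\|m_{xy}\|_2^2=2\,{\rm Re}\,\psi_{xy}$, bounds on the $\psi_{xy}$ bound every coordinate.

In the stub model, unitarity of $W$ gives

$$1-S_N(x)^\dagger S_N(y)=\gamma_x^\dagger m_{xy}\gamma_y. \tag{8}$$

As $N\to\infty$ we have $D\to0$, and hence $\gamma_y\gamma_x^\dagger\to1$, in probability. Therefore $p(S_N)\to p(V)$.

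**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and let $X$ be countable.*

*(a) For each $p\in\mathcal L$ there is exactly one cavity ensemble $\mathbb P_p$ under which $p(S_N)\to p$ in probability. It is weakly continuous in $p$, and is therefore a limit of stub models.*

*(b) The coherent cavity ensembles are exactly the mixtures $\int\mathbb P_p\,\pi(dp)$, with $\pi$ a probability measure on $\mathcal L$. The ensemble determines $\pi$.*

We call the $\mathbb P_p$ *pure*. Theorem 2 will list them explicitly.

## III. The Flow in the Number of Channels

Closing one channel plays the role of a renormalization step. We first show that it nearly preserves the label.

**Lemma 1.** *Fix $V\in\mathcal C_N^X$, and let $V'$ be obtained by closing one channel of $U^\#VU$, with a Haar-distributed change of basis. For large $N$:*

*(a) With $\psi=\psi_{xy}(V)$ and $z=\psi/N$, we have $\psi_{xy}(V')=\psi-z^2+\rho$, where $|\rho|\le K$ and $|\langle\rho\rangle|+\langle|\rho|^2\rangle\le K|\psi|/N^2$. The constant is absolute.*

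*(b) If $|\psi_{xy}(V)|\le R$ for all $x,y$ occurring in $\sigma$, then $p_\sigma(V')-p_\sigma(V)$ has mean and second moment of size at most $K_{\sigma,R}/N^2$.*

*Proof.* Let $u$ consist of the last $d$ columns of $U$, and $v^\dagger$ of the last $d$ rows of $U^\#$. The closed block $D_x=v^\dagger V_xu$ is a scalar. Put $\alpha_x=(1-D_x)^{-1}$. By (2), $D_x=O(N^{-1/2})$ and $(1-|D_x|)^{-1}=O(1)$ in any fixed $L^q$.

The matrix $U^\#V_xU$ maps $\Psi_x=\binom{1}{\alpha_xC_x}$ to $\binom{V'_x}{\alpha_xC_x}$. Hence $m'_{xy}=\Psi_x^\dagger U^\dagger m_{xy}U\Psi_y$. So $p_\sigma(V')$ is obtained from $p_\sigma(V)$ by inserting, between cyclically consecutive factors, the matrices

$$U\Psi_y\Psi_x^\dagger U^\dagger=1+\alpha_y\,uv^\dagger V_y+\bar\alpha_xV_x^\dagger vu^\dagger-\alpha_y\bar\alpha_x\,u\,(v^\dagger\tilde m v)\,u^\dagger,\qquad \tilde m=1-V_yV_x^\dagger. \tag{9}$$

To check (9), write the left side as $1-uu^\dagger+uc_y+c_x^\dagger u^\dagger+uc_yc_x^\dagger u^\dagger$, with $c_x=\alpha_x(v^\dagger V_x-D_xu^\dagger)$.

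For a deterministic matrix $Y$, the standard moment bounds for quadratic forms in Haar vectors give, in every $L^q$,

$$u^\dagger Yu,\ \ v^\dagger Yv=\frac{{\rm tr}\,Y}{N}+O\Big(\frac{\|Y\|_2}{N}\Big),\qquad v^\dagger Yu=O\Big(\frac{\|Y\|_2}{N}\Big). \tag{10}$$

The errors have mean zero. The law is also invariant under $(u,v)\to(e^{i\theta}u,e^{-i\theta}v)$, which multiplies $D_x$ and $v^\dagger Yu$ by $e^{2i\theta}$. Averaging over $\theta$ annihilates $\alpha_yv^\dagger Yu$ and turns $\alpha_y\bar\alpha_x$ into $(1-D_y\bar D_x)^{-1}=1+O(1/N)$.

For (a), write $m=m_{xy}$. By (9),

$$\psi_{xy}(V')-\psi={\rm tr}\big[\alpha_yv^\dagger V_ymu+\bar\alpha_xu^\dagger mV_x^\dagger v-\alpha_y\bar\alpha_x(u^\dagger mu)(v^\dagger\tilde mv)\big].$$

The errors in (10) are $O(e)$ with $e=|\psi|^{1/2}/N$. Moreover $|z|\le2$, so $|z|^2/N\le2e^2$. The right side is therefore $-z^2+O(e)$ in $L^2$, and after phase averaging its mean is $-z^2+O(e^2)$. It is bounded because $V_x'\oplus1$ differs from $U^\#V_xU$ by a matrix of rank at most $d$.

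For (b), expand all insertions (9). Each quadratic form that appears is $O(1/N)$ by (10). Terms with two or more forms are $O(N^{-2})$. A term with only one form is linear in the second or third summand of (9), and has mean zero. ∎

Define maps of the closed unit disc into itself by

$$\phi_{N,M}(\tau)=\frac{N\tau}{N+(M-N)(1-\tau)}=\Big[1+\frac MN\Big(\frac1\tau-1\Big)\Big]^{-1},\qquad N\le M.$$

They satisfy $\phi_{N,N}={\rm id}$ and $\phi_{N,L}\circ\phi_{L,M}=\phi_{N,M}$.

**Proposition 1.** *Fix $V\in\mathcal C_M^X$. Let $S_M=U^\#VU$ with a Haar-distributed change of basis, and obtain $S_{M-1},S_{M-2},\dots$ by closing channels. For $N\le L\le M$,*

$$\big\langle|\phi_{N,L}(\tau_L)-\phi_{N,M}(\tau_M)|^2\big\rangle\le \frac K{NL}, \tag{11}$$

*with $K$ absolute. Under the hypothesis of Lemma 1(b), for $0<\epsilon\le1$,*

$${\rm Prob}\big(|p_\sigma(S_L)-p_\sigma(V)|>\epsilon\big)\le \frac{K_{\sigma,R}}{\epsilon^2L}. \tag{12}$$

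*Proof.* A change of basis in the first $L$ channels commutes with closing the others. So, given the orbits of $S_M,\dots,S_L$ under (1), the family $S_L$ is uniform on its orbit. Lemma 1 therefore applies conditionally at each step. Bounded values of $L$ are absorbed in $K$.

For (12), stop when one of the relevant $|\psi_{xy}|$ first exceeds $R+1$. The stopped drifts and martingale variances, both for $p_\sigma$ and for these $\psi_{xy}$, sum to $O(1/L)$. Chebyshev's inequality bounds both the probability of stopping and the deviation.

For (11), write $\psi=L(1-\tau_L)$ and $z=\psi/L$. One computes

$$(L-1)\big(1-\phi_{L-1,L}(\tau_L)\big)=\psi-\frac{Lz^2}{L-1+z}.$$

By Lemma 1(a), $\xi=\tau_{L-1}-\phi_{L-1,L}(\tau_L)$ is $O(1/L)$, with conditional mean $O(|\psi|L^{-3})$ and conditional second moment $O(|\psi|L^{-4})$.

Since ${\rm Re}(1-\tau)\ge0$, the denominator of $\phi_{N,L-1}(\tau)$ has modulus at least $\max(N,\frac13(L-1)|1-\tau|)$. On the segment from $\tau_{L-1}-\xi$ to $\tau_{L-1}$ this gives

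$$|\phi_{N,L-1}'|\le\frac{KNL}{(N+|\psi|)^2},\qquad|\phi_{N,L-1}''|\le\frac{KNL^2}{(N+|\psi|)^3}.$$

One step thus changes $\phi_{N,L}(\tau_L)$ by an amount with conditional mean $O(L^{-2})$ and conditional second moment $O(N^{-1}L^{-2})$. Summing over the steps proves (11). ∎

Now take any cavity ensemble. By (11) with $N=1$, the quantity $M(1/\tau_M-1)$ converges in probability to a limit $\chi(x,y)\in\mathbb C\cup\{\infty\}$. Let $\mathcal I$ be the $\sigma$-field generated by these limits. For every $M$ it is determined by the orbits of $S_M,S_{M+1},\dots$. So (11) with $L=N$ gives

$$\Big\langle\,\big|\tau_N-(1+\chi/N)^{-1}\big|\ \Big|\ \mathcal I\Big\rangle\le K/N. \tag{13}$$

Equation (13) is the main conclusion of this section. It shows that $\tau_N$ tends to $1$ where $\chi$ is finite and to $0$ elsewhere. In a coherent ensemble, $\psi_{xy}(S_N)$ therefore converges in probability to the finite limit $\chi(x,y)$.

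**Proposition 2.** *A cavity ensemble is coherent if any two parameter values are joined by a path along which $S_N$ is almost surely continuous for all large $N$.*

*Proof.* Divide the path from $x$ to $y$ at points $x_0,\dots,x_n$. By the triangle inequality for $N^{-1/2}\|\cdot\|_2$, on the event $E=\{\chi(x,y)=\infty\}$ there is a first $i$ with $\chi(x_i,x_{i+1})=\infty$. This index is $\mathcal I$-measurable, so (13) gives

$$\big\langle 1_E\min_i|\tau_N(x_i,x_{i+1})|\big\rangle\le (K/N)\,{\rm Prob}(E).$$

As the mesh tends to zero, the left side tends to ${\rm Prob}(E)$. Taking $N>K$ gives ${\rm Prob}(E)=0$. ∎

## IV. Universality Classes of Parametric Correlations

### A. The Space of Labels

Fix a base point $0\in X$. A *triple* $(\varepsilon,\Gamma,V)$ consists of:

* a real function $\varepsilon_x$ with $\varepsilon_0=0$;
* a real symmetric positive semidefinite kernel $\Gamma_{xy}$ with $\Gamma_{00}=0$;
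* operators $V_x=e^{i\eta_x}$, with $V_0=1$ and no common nonzero fixed vector, where the $\eta_x$ are self-adjoint Hilbert–Schmidt operators on a separable Hilbert space over $\mathbb F$.

The space may have any dimension, including zero, and the $V_x$ need not commute. We identify families $V$ that are unitarily equivalent over $\mathbb F$.

By (1), any finite family can be normalized so that $V_0=1$. Put $a_x=V_x-1$. Then

$$a_x=-m_{0x},\qquad a_x^\dagger=-m_{x0},\qquad m_{xy}=-a_x^\dagger-a_y-a_x^\dagger a_y,\qquad a_x+a_x^\dagger=-a_x^\dagger a_x.$$

So the label is equivalent to the numbers ${\rm Im\,tr}\,a_x$, the numbers ${\rm tr}\,a_x^\dagger a_y$, and the *long traces*, those of products of three or more factors $a_x,a_x^\dagger$. We say that $p=\lim p(V^n)$ corresponds to a triple if

$${\rm Im\,tr}\,a^n_x\to\varepsilon_x,\qquad{\rm tr}\,a_x^{n\dagger}a^n_y\to\Gamma_{xy}+{\rm tr}\,a_x^\dagger a_y, \tag{14}$$

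and the long traces of $V^n$ tend to those of $V$.

**Lemma 2.** *This correspondence is a bijection between $\mathcal L$ and the triples. Moreover, consider two normalized sequences with sizes tending to infinity and the same limiting label. Along a subsequence, after rotations and extension by $1$, they converge in operator norm to the same family on $\ell^2$.*

*Proof.* Choose summable weights $c_x>0$ such that $T^n=\sum_xc_xa_x^{n\dagger}a^n_x$ has trace at most $1$ for all $n$. Rotate so that $T^n$ is diagonal with decreasing entries, and let $P_k$ project on the first $k$ channels. Then $\|a_x^n(1-P_k)\|^2\le1/(c_xk)$, and the same holds for the adjoint.

A diagonal subsequence therefore converges in norm, $a^n_x\to a_x$, and $\|a_x\|_2<\infty$ by Fatou's lemma. The differences $\delta_x^n=a^n_x-a_x$ are bounded in $\|\cdot\|_2$. Hence they tend to zero in $\|\cdot\|_3$, and weakly in the Hilbert–Schmidt space. It follows that the long traces converge, and that (14) holds with $\Gamma_{xy}=\lim{\rm tr}\,\delta_x^{n\dagger}\delta_y^n$. This kernel is positive semidefinite. It is real, because $a+a^\dagger=-a^\dagger a$ gives $\|\delta^n_x+\delta_x^{n\dagger}\|_2\to0$. Discarding the common fixed space yields a triple.

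For uniqueness, suppose $V$ and $V'$ have the same long traces, and form $T,T'$ with common weights. Then ${\rm tr}\,T^j={\rm tr}\,T'^j$ for $j\ge2$, so we may take $T=T'$. Let $P_k$ be the spectral projection of $T$ above a positive level that is not an eigenvalue. It is a trace-norm limit of operators $T^2q(T)$ with $q$ a polynomial. Hence all traces of words in the compressions of $T,a_x,a_x^\dagger$ to its range agree for the two families.

Traces of words determine a finite tuple of Hermitian matrices over $\mathbb F$ up to a rotation [16], and compactness extends this to countable tuples. So the compressions are conjugate by a rotation that commutes with $T$. These rotations preserve the finite-dimensional eigenspaces of $T$, and a subsequential limit conjugates $V$ to $V'$. The label thus determines $V$, and then $\varepsilon$ and $\Gamma$ by (14). Truncating the limiting rotation at growing spectral projections proves the last assertion of the lemma.

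It remains to realize every triple. When $V$ is absent, take $V_x^M=c(h_x)$, where $h_0=0$ and

$$\|h_x\|\to0,\qquad 2\,{\rm tr}\,h_x\to\varepsilon_x,\qquad 4\,{\rm tr}\,h_xh_y\to\Gamma_{xy}. \tag{15}$$

These limits hold in probability for

$$h_x=\tfrac12(\varepsilon_x/M+G_x), \tag{16}$$

where $G_x$ is a GOE, GUE or GSE process of size $M$ with $\langle{\rm tr}\,G_xG_y\rangle=\Gamma_{xy}$. In general, take the direct sum with $e^{iP_k\eta_xP_k}$, which tends to $V_x$ in $\|\cdot\|_2$, and subtract the imaginary part of its trace from $\varepsilon_x$ in (16). Let $M\to\infty$ and then $k\to\infty$. ∎

### B. Response to a Perturbation of Low Rank

In this subsection and the next, $X$ is finite. Fix $N\ge10$ and a real polynomial $f$ in the entries of $S_N$ and their conjugates. For $V\in\mathcal C_L^X$, let $F_L(V)$ be the average of $f(S_N)$, where $S_N$ is obtained by closing $L-N$ channels of $U^\#VU$.

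Let $\mu$ be a Möbius map of the extended real line onto the unit circle, with $\mu(0)=1$. For a family $h=(h_x)$ of Hermitian matrices over $\mathbb F$, put $F(h)=F_L(\mu(h))$. This function is invariant under simultaneous rotations.

**Lemma 3.** *For $L\ge2N+10$, the function $F$ is $C^3$, and*

$$|\partial^jF(h)[k_1,\dots,k_j]|\le K\|k_1\|_1\cdots\|k_j\|_1,\qquad j=1,2,3. \tag{17}$$

*Here each $k_i$ is a variation of one $h_x$, and $K$ does not depend on $L$ or $h$.*

*Proof.* Let $w=UP$ and $w^\#=PU^\#$, regarded as rectangular matrices, and let $Z=U(1-P)U^\#$. Equation (3) gives

$$S_N(x)=w^\#(V_x^{-1}-Z)^{-1}w.$$

The matrix $V_x^{-1}$ is a constant plus a multiple of a resolvent of $h_x$ at a fixed non-real point. Its derivatives are thus deterministic, with trace norm at most $K\prod\|k_i\|_1$. Decompose them into matrices of rank one. The derivatives of $S_N(x)$ become sums of products of matrix elements of $(V_x^{-1}-Z)^{-1}$.

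We estimate each factor separately and use Hölder's inequality. Absorbing $V_x^{1/2}$ into $U$ and $U^\#$ reduces a factor to the case $\mathcal G=(1-Z)^{-1}$. Since $ww^\dagger=1-ZZ^\dagger$, we have $\mathcal Gww^\dagger\mathcal G^\dagger=\mathcal G+\mathcal G^\dagger-1$. Thus $|\xi^\dagger\mathcal Gw|^2\le2|\xi^\dagger\mathcal G\xi|$, and likewise for $w^\#\mathcal G\xi$. By polarization, the derivatives of $f(S_N)$ up to third order obey (17) in $L^{4/3}$ once we prove

$$\langle|\xi^\dagger\mathcal G\xi|^4\rangle\le K\quad\text{for every deterministic unit vector }\xi. \tag{18}$$

Condition on $w$ and $w'=w^{\#\dagger}$. The matrix $w^\#w$ is a corner of the circular matrix $U^\#U$, so $\ell=\|w^\#w\|<1$ almost surely. The ranges of $w$ and $w'$ therefore span $2N$ channels. Add an orthogonal space $E_0$ of two channels so that the total space $E$ contains $\xi$. For $\beta=1,4$, all these spaces of channels are invariant under time reversal.

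Let $Z_E$ result from closing $E^\perp$ in $Z$. The compression of $\mathcal G$ to $E$ is $(1-Z_E)^{-1}$. The matrix $Z_E+ww^\#$ is obtained by closing $UU^\#$, so $Z_E$ maps $E\ominus{\rm ran}\,w'$ isometrically onto $E\ominus{\rm ran}\,w$. Its conditional law is invariant under changes of basis in these two spaces. Hence

$$Z_E=JYJ^\#,$$

where $Y$ is circular with $N+2$ channels and independent of $\ell$. Here $J$ and $J^{\#\dagger}$ are isometries onto $E\ominus{\rm ran}\,w$ and $E\ominus{\rm ran}\,w'$, equal to the identity on $E_0$.

We have $\Lambda=J^\#J=1\oplus\lambda$ with $\|\lambda\|=\ell$, because two subspaces of half dimension have the same principal angles as their complements. Also $(1-Z_E)^{-1}=1+JY(1-\Lambda Y)^{-1}J^\#$.

Let $z=(z_0,z_1)$ be a unit vector, put $y=Yz$, and suppose $|z-\Lambda y|=\epsilon\le1$. Comparing norms gives

$$|y_1|^2\le\delta^2:=\frac{2\epsilon}{1-\ell^2},\qquad |z_1|\le2\delta.$$

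Let $T$ be the least transmission eigenvalue of $Y$ from $E_0$ to the other $N$ channels. Then $\sqrt T|z_0|\le|y_1|+|z_1|\le3\delta$, so $\sqrt T\le5\delta$. Consequently

$$\|(1-\Lambda Y)^{-1}\|\le\frac{50}{(1-\ell^2)\,T}.$$

The number $1-\ell^2$ is a least transmission eigenvalue between $N$ and $L-N$ channels. So (18) follows from (2).

Finally, we justify differentiation under the average. At each fixed $h$ the random derivatives are almost surely continuous. They are uniformly integrable, so their averages are continuous. On a line segment they are rational functions, almost surely integrable by Fubini's theorem, and hence free of poles. Integrating along segments identifies their averages with the derivatives of $F$. ∎

### C. A Ward Identity

The bound (17) is too weak for perturbations of full rank, whose trace norm diverges with $L$. Rotation invariance improves it.

**Lemma 4.** *If $\sum_y\|h_y\|_2^2\le R$, the derivative of $F$ with respect to $h_x$ satisfies*

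$$|\partial_xF(h)[k]|\le K_R\Big(|{\rm tr}\,k|+\sum_y|{\rm tr}\,kh_y|+\|k\|\Big), \tag{19}$$

*uniformly in $L\ge 2N+10$.*

*Proof.* Work in a basis of channels $e_i$ that diagonalizes $k$, with projections $E_i$. Order the basis so that $b_i=(\sum_y|h_ye_i|^2)^{1/2}$ increases, and put $\varphi_i=\partial_xF(h)[E_i]$.

For $i\ge2$, let $h^{(i)}$ be obtained by setting rows and columns $1$ and $i$ of every $h_y$ to zero. This changes $h$ by $O(b_i)$ in trace norm. Expand $\varphi_i$ and $\varphi_1$ to first order about $h^{(i)}$. By (17), the remainders are $O(b_i^2)$.

The point $h^{(i)}$ is fixed by reversing the sign of $e_1$ or $e_i$, so the off-diagonal entries of $h-h^{(i)}$ do not contribute at first order. It is also fixed by exchanging $e_1$ and $e_i$. Therefore

$$\varphi_i-\varphi_1=\sum_yB_y^{(i)}\big[(h_y)_{ii}-(h_y)_{11}\big]+O(b_i^2),\qquad B_y^{(i)}=\partial_x\partial_yF(h^{(i)})[E_1,E_1-E_i].$$

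Now set rows and columns $1$, $2$ and $i$ to zero. This moves both $h^{(2)}$ and $h^{(i)}$ by $O(b_i)$, to a point fixed by exchanging $e_2$ and $e_i$. Hence $B_y^{(i)}=B_y^{(2)}+O(b_i)$. Since $|(h_y)_{ii}|\le b_i$, we obtain

$$\varphi_i=B+\sum_yB_y^{(2)}(h_y)_{ii}+O(b_i^2),$$

with bounded coefficients that do not depend on $i$. Multiply by $k_{ii}$ and sum, using $\sum b_i^2\le R$. ∎

**Lemma 5.** *If $V^L,V'^L\in\mathcal C_L^X$ have the same limiting label along a sequence $L\to\infty$, then $F_L(V^L)-F_L(V'^L)\to0$.*

*Proof.* It suffices to find such convergence inside every subsequence. By Lemma 2 we may assume that both families are normalized and converge in norm to one family $V$. The spectra of the $V_x$ are countable, so we can choose $\mu$ with $\mu(\infty)$ outside them. Put $h^L=\mu^{-1}(V^L)$, and define $h'^L$ and $h$ in the same way.

Both sequences converge to $h$ in norm and are bounded in $\|\cdot\|_2$. Write $\mu^{-1}(1+a)=c_1a+c_2a^2+a^3r(a)$, with $r$ continuous near the spectra. Terms with at least three factors $a$ converge in trace norm, and the traces of the others belong to the label. So ${\rm tr}\,h_x^L$ and ${\rm tr}\,h^L_xh^L_y$ have the same finite limits as their primed versions.

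Let $n\to\infty$ slowly with $L$, put $b=P_nhP_n$, and write

$$h^L=b+t/L+s,\qquad h'^L=b+t'/L+s',$$

with $t_x,t'_x$ scalar and $s_x,s'_x$ traceless. Then $t_x=O(\sqrt n)$ and $t_x-t_x'\to0$. If $n$ grows slowly enough, the scalar matrices tend to zero in $\|\cdot\|_2$, and

$$\|s_x\|,\ \|s'_x\|,\ \|P_ns_x\|_2,\ \|P_ns'_x\|_2\to0,\qquad{\rm tr}\,s_xs_y-{\rm tr}\,s'_xs'_y\to0.$$

Rotations of the last $L-n$ channels fix $b$. They act irreducibly on the traceless Hermitian matrices of that size, a space whose dimension diverges. By Schur orthogonality, a random such rotation of $h'^L$ makes ${\rm tr}\,s_xs'_y\to0$ in mean square. We may therefore assume that these traces tend to zero.

Interpolate as in Gaussian comparison arguments:

$$h(\theta)=b+\frac{t\cos^2\theta+t'\sin^2\theta}{L}+s\cos\theta+s'\sin\theta,\qquad0\le\theta\le\pi/2.$$

For $k=dh_x/d\theta$, all three terms on the right of (19) tend to zero uniformly in $\theta$. Integrating proves the lemma. ∎

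### D. The Classification

*Proof of Theorem 1.* Fix $p\in\mathcal L$ and $\epsilon>0$. Let $f$ be as above, depending on finitely many parameter values. By Lemma 5 there is a neighbourhood $\mathcal N$ of $p$ such that, for every large $L$, the oscillation of $F_L$ on $\{V:p(V)\in\mathcal N\}$ is at most $\epsilon$.

By (12), we can choose one such $L$ and a smaller neighbourhood $\mathcal N'$ with the following property. If $M\ge L$ and $V\in\mathcal C_M^X$ has its label in $\mathcal N'$, then $p(S_L)\in\mathcal N$ with probability at least $1-\epsilon$. Since $F_M(V)=\langle F_L(S_L)\rangle$, all these $F_M(V)$ lie within $\epsilon(1+2\sup|f|)$ of a single number. Hence the joint limit

$$\mathbb P_p(f)=\lim_{M\to\infty,\ p(V)\to p}F_M(V) \tag{20}$$

exists. Being a joint limit, it is continuous in $p$. For the same reason, $F_M(V)-\mathbb P_{p(V)}(f)\to0$ uniformly for labels in a compact set.

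Polynomials are dense, so (20) defines isotropic laws for $N\ge10$. Their one-parameter marginals are circular, so $\Upsilon$ is almost surely continuous and consistency passes to the limit. Closing channels defines the laws for $N<10$. The bound (12) passes to the limit as well, and gives $p(S_L)\to p$ in probability under $\mathbb P_p$. In particular $\mathbb P_p$ is coherent, and so is every mixture.

Conversely, take a coherent ensemble. By (13) each $\psi_{xy}(S_M)$ is tight, so the laws of $p(S_M)$ are tight on $\mathcal L$. If $\pi$ is a subsequential limit, then along that subsequence

$$\langle f(S_N)\rangle=\langle F_M(S_M)\rangle\to\int\mathbb P_p(f)\,\pi(dp).$$

Under any mixture the law of $p(S_M)$ converges to the mixing measure, so $\pi$ is unique. If $p(S_M)\to p$, then the ensemble is coherent and $\pi=\delta_p$. This proves the uniqueness in (a), and by (8) it identifies $\mathbb P_{p(V)}$ with the stub model (5). ∎

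**Theorem 2.** *The pure ensembles are in bijection with the triples $(\varepsilon,\Gamma,V)$, and*

$$\psi_{xy}=i(\varepsilon_x-\varepsilon_y)+\tfrac12(\Gamma_{xx}+\Gamma_{yy}-2\Gamma_{xy})+\tfrac12\|V_x-V_y\|_2^2-i\,{\rm Im\,tr}\,(V_x-1)^\dagger(V_y-1). \tag{21}$$

*The component $V$ is absent if and only if $\|S_N(x)-S_N(y)\|\to0$ in probability for all $x,y$. In that case the ensemble is the $M\to\infty$ limit of the Hamiltonian model (6) with the Gaussian perturbation (16). The same limit results from any perturbation that is independent of $H$, has $h_0=0$, and satisfies (15) in probability.*

*Proof.* The bijection and (21) follow from Theorem 1 and Lemma 2. Under $\mathbb P_p$, the quantity $\|m_{xy}(S_N)\|_4^4$ is a coordinate of the label and tends to $\|V_x-V_y\|_4^4$. The criterion follows from $\|m\|^4\le d\|m\|_4^4\le d\|m\|^2\|m\|_2^2$. The last two statements follow from the continuity of $p\mapsto\mathbb P_p$, after conditioning on the perturbation. ∎

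Theorems 1 and 2 are our principal results. The function $\varepsilon$ is a shift of the energy, and $\Gamma$ is the covariance of the Gaussian perturbation of PRMT. The family $V$ describes scatterers that act on individual internal channels, like the local perturbations of Ref. [5]. A pure ensemble has no other ingredient.

## V. The Conductance Correlator and Its Power Spectrum

Divide the $N$ channels between two leads, each with at least one channel. Let $g(x)={\rm tr}\,t^\dagger t$ be the conductance, where $t$ is the transmission block of $S_N(x)$. Put

$$R_N(x,y)={\rm cov}\big(g(x),g(y)\big)/{\rm var}(g).$$

For equal leads, ${\rm var}(g)\to1/(8\beta)$ [1].

The functions of mean zero that are bilinear in $S$ and $\bar S$, up to an additive constant, form one irreducible representation of the group (1). Indeed, the relevant tensor product consists of its highest component, the trivial representation, and adjoint components, and the last vanish on $\mathcal C_N$ by unitarity. The zonal function of this representation is proportional to $|{\rm tr}\,S|^2-s_N$, where

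$$s_N=\langle|{\rm tr}\,S|^2\rangle=\frac{2N}{\beta N+2-\beta}\le2.$$

Schur orthogonality therefore gives, in every isotropic ensemble,

$$R_N(x,y)=\frac{N^2\langle|\tau_N(x,y)|^2\rangle-s_N}{N^2-s_N}. \tag{22}$$

For $X=\mathbb R$, call an ensemble *stationary* if its laws are invariant under translations of the parameter. A *Lévy exponent* is a function $\Psi$ such that $e^{-t\Psi(u)}$ is the characteristic function at time $t$ of a real Lévy process.

**Theorem 3.** *(a) In every pure ensemble, with $\psi_{xy}$ given by (21) and $K$ absolute,*

$$\Big|R_N(x,y)-|1+\psi_{xy}/N|^{-2}\Big|\le K/N. \tag{23}$$

*(b) For each $N$ take a pure stationary ensemble over $\mathbb R$, which may depend on $N$. Suppose that $R_N(0,u)\to R(u)$ pointwise and that $R$ is continuous at $0$. Then*

$$R(u)=|1+\Psi(u)|^{-2} \tag{24}$$

*for a Lévy exponent $\Psi$, and every Lévy exponent occurs. In particular, $R(u)\ge c\,(1+u^2)^{-2}$ for some $c>0$.*

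*Proof.* In a pure ensemble $\chi(x,y)=\psi_{xy}$, so (a) follows from (13) and (22).

For (b), stationarity gives $\psi_{xy}/N=\Psi_N(y-x)$. By (7), $\psi$ is a limit of constants minus positive definite kernels. So $\Psi_N$ is negative definite, with $\Psi_N(0)=0$. We use the following facts about such functions [17]. Their real part is nonnegative, and the square root of their modulus is subadditive. Those continuous at $0$ are exactly the Lévy exponents, and these are $O(1+u^2)$.

By (a), the sequence $\Psi_N(u)$ is bounded for each small $u$, and hence for every $u$ by subadditivity. Let $\Psi$ be a cluster point in the topology of pointwise convergence. It is negative definite and satisfies (24). Since $|\Psi|^2\le1/R-1$, it is continuous at $0$. So it is a Lévy exponent, and the lower bound on $R$ follows.

Conversely, the stub $V_u=e^{iuh}$ has a translation-invariant label, so its ensemble is pure and stationary. It has $\Psi_N(u)=N^{-1}{\rm tr}(1-e^{iuh})$. Such functions approximate $\int(1-e^{iu\omega})\,\nu(d\omega)$ for any finite measure $\nu$. These compound Poisson exponents in turn approximate every Lévy exponent locally uniformly. ∎

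Since $(1+\Psi)^{-1}=\int_0^\infty e^{-t}e^{-t\Psi}dt$, Eq. (24) also determines the power spectrum. Up to normalization, it is the distribution of $\Theta-\Theta'$, where $\Theta$ and $\Theta'$ are independent copies of a Lévy process stopped at an independent exponential time. This is the form of the semiclassical result [9], in which $\Theta$ is the area swept out before escape. Here the exponential dwell time has emerged from consistency.

For a linear Gaussian perturbation, take $\Gamma_{uu'}=\Gamma_0uu'$ with $\varepsilon=0$ and $V$ absent. For equal leads, Eqs. (21) and (23) give

$${\rm cov}\big(g(0),g(u)\big)=\frac1{8\beta}\Big(1+\frac{u^2}{\mathcal E_c^2}\Big)^{-2}+O(1/N),\qquad\mathcal E_c^2=\frac{2N}{\Gamma_0}.$$

This is the Lorentzian squared of Refs. [3,9,10], with an error that is uniform in $u$.

## VI. Summary and Conclusions

We have classified all isotropic, consistent and coherent ensembles of parameter-dependent scattering matrices for $\beta=1,2,4$. Each is a unique mixture of pure ensembles, built from an energy shift, a Gaussian perturbation and local scatterers. A pure ensemble is described by PRMT exactly when the change of the S-matrix vanishes in operator norm as the cavity is opened.

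This also accounts for the discrepancy raised in Ref. [3]. Brownian motion of the S-matrix respects isotropy, but imposes no relation between different numbers of channels. By Theorem 3, an exponential correlator cannot be a many-channel limit of pure stationary cavity ensembles. For these, the $u^{-4}$ tail of the Lorentzian squared is the fastest possible decay.

We have not classified ensembles that fail to be coherent. By Proposition 2, their dependence on a connected interval of parameters cannot be continuous. Nor have we shown that any particular billiard satisfies the hypotheses.
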